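# A Topological Minimax Theorem of Helly Type in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theorem of Greco and Horvath concerns functions that are lower semicontinuous on a compact minimization space. It imposes a connectedness condition on intersections of arbitrarily many lower level sets. Keeping its other hypotheses, we show that boundedly many sets suffice in two situations (Theorem 2.2). In the first, the maximization space is a convex set of dimension $d$, and the nonempty strict upper level sets are convex and $d$-dimensional. The bound then depends only on $d$. It is at most exponential and at least $d$, and in the plane it is exactly two. In the second, the maximization space is a doubling metric space and the upper level sets are uniformly thick, but not necessarily convex. Without a restriction on the upper level sets, no bound exists, even on a disc.

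**Key Words.** Minimax theorems, connectedness, interconnected functions of finite order, Helly-type theorems, traps, $\varepsilon$-nets.

## 1. Introduction

Let $X$ and $Y$ be nonempty topological spaces. Following Ref. 1, we call $f:X\times Y\to\bar{\mathbb R}$ a minimax function when

$$\sup_X\inf_Y f=\inf_Y\sup_X f.$$

Topological minimax theorems replace the convexity of level sets by the connectedness of their intersections. Unlike convexity, connectedness does not pass from sets to their intersections, so it has to be assumed separately for two sets, three sets, and so on. Such an infinite list of hypotheses occurs in the theorems of Greco and Horvath, König, Terkelsen, Kindler, and Simons (Refs. 1–5). We show that, for suitably shaped upper level sets in finite dimension, the list can be stopped at a length fixed in advance, whatever the compact space $Y$ may be.

The closest earlier results known to us are due to Ricceri. When $X$ is a real interval, he obtained minimax theorems for quasiconcave functions in which only the individual lower level sets are assumed connected (Ref. 6). He also noted that the scalar product on a circle obstructs results of this kind beyond intervals (Ref. 7, Remark 1). His theorem for general convex sets assumes instead that each $f(x,\cdot)$ has a unique minimizer (Ref. 8). We know of no earlier bound on the number of intersections for quasiconcave functions in dimension two or more.

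Section 2 recalls the Greco–Horvath theorem and states the main result. Section 3 develops the tools, and Section 4 contains the proof. Its central step is a Helly-type theorem, obtained by trapping an almost extremal upper level set with boundedly many points. Section 5 gives lower bounds and shows that the geometric hypotheses cannot be omitted. Section 6 improves the following theorem when one variable ranges over a finite-dimensional convex set on which $f$ is continuous with convex level sets.

**Theorem 1.1.** See König (Ref. 2) and, for non-Hausdorff $Y$, Ref. 1, Theorem 7.1. Let $X$ be connected and $Y$ compact. Let $f$ be upper semicontinuous on $X$ and lower semicontinuous on $Y$. Suppose that, for each real $\lambda$, all finite intersections of the sets $\{y:f(x,y)<\lambda\}$ and all intersections of the sets $\{x:f(x,y)>\lambda\}$ are connected. Then $f$ is a minimax function.

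We use the following notation. The empty set counts as connected. We write

$$\{f<\lambda\}x:=\{y:f(x,y)<\lambda\},\qquad \{f>\lambda\}y:=\{x:f(x,y)>\lambda\}$$

for the strict lower and upper levels, and similarly with $\le$ and $\ge$. For a finite set $F\subset X$, put

$$f_F(x,y):=\max_{z\in F\cup\{x\}}f(z,y),\qquad L_\lambda(F):=\bigcap_{x\in F}\{f<\lambda\}x,$$

with $L_\lambda(\varnothing)=Y$. Finally, with $P$ denoting a nonempty finite subset of $X$, put

$$m(P):=\inf_{y\in Y}\max_{x\in P}f(x,y),\qquad a_k:=\sup_{|P|\le k}m(P),\qquad b:=\inf_Y\sup_X f.$$

Then $a_1\le a_2\le\dots\le b$, and $f$ is a minimax function exactly when $a_1=b$.

## 2. Minimax Theorem for Interconnected Functions of Finite Order

We need two notions from Ref. 1. The function $f$ is *arbitrarily upper connected* on $X$ if, for every nonempty $H\subset Y$ and all reals $\mu<\lambda$, there is a connected set $C$ with

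$$\bigcap_{y\in H}\{f>\lambda\}y\subset C\subset\bigcap_{y\in H}\{f\ge\mu\}y. \tag{1}$$

It is *lower interconnected* on $Y$ if, whenever $\mu<\lambda$ and $\{f<\mu\}\bar x\ne\varnothing$, each $x$ in some neighborhood of $\bar x$ admits a connected set $D\subset Y$ with

$$\{f<\mu\}x\subset D\subset\{f\le\lambda\}\bar x\cup\{f\le\lambda\}x,\qquad D\cap\{f\le\lambda\}\bar x\neq\varnothing. \tag{2}$$

**Theorem 2.1.** See Greco–Horvath (Ref. 1, Theorem 2.2). Suppose that $Y$ is compact and that one of $X,Y$ is connected. If $f$ is lower semicontinuous on $Y$ and arbitrarily upper connected on $X$, and if $f_F$ is lower interconnected on $Y$ for every finite $F\subset X$, then $f$ is a minimax function.

We grade the last hypothesis by the number of level sets being intersected.

**Definition 2.1.** Let $n\in\{1,2,\dots,\infty\}$. The function $f$ is *lower interconnected of order $n$* if $f_F$ is lower interconnected whenever $|F|<n$. It is *lower connected of order $n$* if $L_\lambda(F)$ is connected for every real $\lambda$ and every finite $F$ with $1\le|F|\le n$.

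**Definition 2.2.** A metric space is *$\kappa$-doubling* if every open ball of radius $2r$ is covered by $\kappa$ open balls of radius $r$. For $0<\theta\le1$, a subset $U$ with at least two points is *$\theta$-thick* if, for every $z\in U$ and every real $r$ with $0<r\le\operatorname{diam}U$, the set $U\cap B(z,r)$ contains an open ball of radius $\theta r$.

Let $C_0$ be the absolute constant of Lemma 3.3 below, and put

$$N(1):=1,\qquad N(2):=2,\qquad N(d):=\lceil C_0d^3\,960^d\rceil\quad(d\ge3).$$

**Theorem 2.2. Main Theorem.** Suppose that $Y$ is compact, that one of $X,Y$ is connected, and that:

(i) $f$ is lower semicontinuous on $Y$;

(ii) $f$ is arbitrarily upper connected on $X$;

(iii) $f$ is lower interconnected of order $n$.

Then $f$ is a minimax function in each of the following cases:

(a) $X\subset\mathbb R^d$ is convex, every nonempty strict upper level is convex with nonempty interior in $\mathbb R^d$, and $n=N(d)$;

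(b) $X$ is a $\kappa$-doubling metric space, every nonempty strict upper level is connected and $\theta$-thick, and $n=1+\kappa^{\lceil\log_2(4/\theta)\rceil}$;

(c) $n=\infty$.

Case (c) is Theorem 2.1. The new cases are (a) and (b), in which nothing is assumed about intersections of more than $n$ lower levels. These intersections may really be disconnected (Example 5.1). As in Theorem 2.1, no semicontinuity on $X$ and no separation axiom on $Y$ is needed.

**Remark 2.1.** In case (a), condition (ii) and the connectedness of $X$ are automatic. If $X$ is a $d$-dimensional convex set, the requirement on the upper levels holds whenever each $f(\cdot,y)$ is quasiconcave and lower semicontinuous. It also holds whenever each $f(\cdot,y)$ is concave and real-valued.

## 3. Tools and Concepts

**Lemma 3.1.** The following statements hold.

(i) If $f$ is lower interconnected of order $n$, then it is lower connected of order $n$.

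(ii) The converse is true if $f$ is upper semicontinuous on $X$.

(iii) If $f$ is arbitrarily upper connected, then its strict upper levels are connected.

**Proof.** These are the arguments of Ref. 1, Propositions 2.1 and 6.1.

(i) Let $G=F\cup\{\bar x\}$ with $|F|<n$. Any two points of $L_\lambda(G)$ lie in $L_\mu(G)$ for some $\mu<\lambda$. Apply (2) to $f_F$, with $x=\bar x$ and levels $\mu<\nu$, where $\nu<\lambda$. This gives a connected subset of $L_\lambda(G)$ containing both points.

(ii) A point of $\{f_F<\mu\}\bar x$ belongs to $\{f_F<\mu\}x$ for all $x$ near $\bar x$. Hence $D:=\{f_F<\mu\}x$ satisfies (2) for $f_F$.

(iii) Argue as in (i), using (1) with $H$ a singleton. □

The next result is the induction of Refs. 1–2, with the number of points recorded.

**Theorem 3.1. Intersection of $n+1$ Levels.** Let one of $X,Y$ be connected, and let $f$ satisfy (i)–(iii) of Theorem 2.2 with $n$ finite. Then $a_{n+1}=a_1$.

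**Proof.** Suppose that $a_k=a_1<a_{k+1}$ for some $k\le n$. Choose $P=F\cup\{x_1,x_2\}$ with $|F|=k-1$, and reals such that

$$a_1<\mu<\sigma<\nu<\lambda<m(P).$$

Since $a_k=a_1$, the set $\{f_F<\mu\}x$ is nonempty for every $x$. The larger set $S(x):=\{f_F<\nu\}x$ is connected by Lemma 3.1. The sets $E_i:=\{f_F\le\lambda\}x_i$, $i=1,2$, are closed, nonempty and disjoint. Put

$$H:=\{y:f(x_1,y)>\lambda\text{ and }f(x_2,y)>\lambda\}.$$

There is a connected set $C$ containing $x_1$ and $x_2$ such that $f\ge\nu$ on $C\times H$. If $H\ne\varnothing$, this follows from (1). If $H=\varnothing$ and $X$ is connected, take $C=X$.

In the remaining case, $H=\varnothing$ and $Y$ is connected. The sets $\{f>\lambda\}y$ are nonempty and connected. By lower semicontinuity, the component of $X$ containing $\{f>\lambda\}y$ is locally constant in $y$, hence constant. Call it $C$. For $y\in E_1$ we have $f(x_2,y)>\lambda$, so $x_2\in C$. Likewise $x_1\in C$.

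For $x\in C$, the set $S(x)$ misses $H$ and therefore lies in $E_1\cup E_2$. So it lies in exactly one of these sets, say $E_{i(x)}$. Fix $\bar x\in C$ and apply (2) to $f_F$ at the levels $\mu<\sigma$. For $x\in C$ near $\bar x$, we obtain a connected subset of $S(\bar x)\cup S(x)$ meeting both $S(\bar x)$ and $S(x)$. Hence $i(x)=i(\bar x)$.

Thus $i$ is constant on $C$. This contradicts $i(x_1)=1$ and $i(x_2)=2$. □

It remains to pass from $a_{n+1}$ to $b$. Call a class of sets *finitely generated* if it consists of all the sets containing some member of a prescribed, possibly infinite, family of finite sets.

**Lemma 3.2. Traps.** Let $f$ be lower semicontinuous on $Y$ and lower connected of finite order $n$. Let $\lambda\in\mathbb R$ and $F\subset Z\subset X$ with $|F|\le n$, and put $V(y):=Z\cap\{f>\lambda\}y$. Suppose that $\mathcal A$ and $\mathcal B$ are finitely generated classes such that:

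(i) among the sets $Z$ and $V(y)$, $y\in Y$, each one that misses $F$ belongs to exactly one of $\mathcal A,\mathcal B$;

(ii) $V(y^*)\notin\mathcal B$ for some $y^*\in L_\lambda(F)$.

Then $V(y)\in\mathcal A$ for every $y\in L_\lambda(F)$. Consequently, $m(P)\ge\lambda$ for every finite set $P$, with $F\subset P\subset X$, that meets all those $V(y)\in\mathcal A$ which miss $F$.

**Proof.** By lower semicontinuity, the sets $\{y:V(y)\in\mathcal A\}$ and $\{y:V(y)\in\mathcal B\}$ are open. They partition $L_\lambda(F)$, and the first contains $y^*$. If $F\ne\varnothing$, the first assertion follows from the connectedness of $L_\lambda(F)$.

If $F=\varnothing$, then $Z\supset V(y^*)$ belongs to $\mathcal A$. By (i), neither $Z$ nor any of its subsets belongs to $\mathcal B$, and the assertion follows again.

For the consequence, note that each $y$ either lies outside $L_\lambda(F)$ or has $V(y)\cap P\ne\varnothing$. □

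We will always obtain $y^*\in L_\lambda(F)$ by choosing $F$ disjoint from $K:=Z\cap\{f>\mu\}y^*$ for some $\mu<\lambda$.

The last lemma combines standard facts from convex geometry. For related results on nets for volume, see Ref. 9.

**Lemma 3.3. Nets.** There is an absolute constant $C_0$ with the following property. Every convex body $W\subset\mathbb R^d$ contains a set of at most $C_0d^3\,960^d$ points that meets every convex $Q\subset W$ with $\operatorname{vol}Q\ge\frac14\,48^{-d}\operatorname{vol}W$.

**Proof.** We use two published results (Refs. 10–11).

- Intersections of $k$ open half-spaces of $\mathbb R^d$ form a class of Vapnik–Chervonenkis dimension at most $D:=2(d+1)k\log_2(3k)$.
- For a Borel probability measure and $0<\varepsilon\le1/2$, a random sample of $O(D\varepsilon^{-1}\log\varepsilon^{-1})$ points meets, with positive probability, all members of this class of measure at least $\varepsilon$.

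We may take $Q$ open. By Fubini's theorem,

$$\int_Q\operatorname{vol}\big(Q\cap(2x-Q)\big)\,dx=2^{-d}(\operatorname{vol}Q)^2.$$

So some $S:=Q\cap(2x-Q)$ has volume at least $2^{-d}\operatorname{vol}Q$. The set $S-x$ is the open unit ball of a norm. The dual unit sphere has a $\frac12$-net $\Phi$ with at most $5^d$ elements, and

$$\tfrac12\|w\|\le\max_{\varphi\in\Phi}\varphi(w)\le\|w\|\qquad(w\in\mathbb R^d).$$

The polyhedron $\{z:\varphi(z-x)<\frac12\text{ for all }\varphi\in\Phi\}$ therefore lies in $S$ and contains $x+\frac12(S-x)$. Its volume is at least $\frac14\,192^{-d}\operatorname{vol}W$. Apply the quoted results to normalized volume on $W$, with $k=5^d$ and $\varepsilon=\frac14\,192^{-d}$. □

## 4. Proof of the Main Theorem 2.2

**Theorem 4.1. Helly Property.** Let $Y$ be compact, and let $f$ be lower semicontinuous on $Y$ and lower connected of order $n$. Assume (a) or (b) of Theorem 2.2. Then

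$$\inf_Y\sup_Xf=\sup_{1\le|P|\le n+1}\ \inf_{y\in Y}\max_{x\in P}f(x,y).$$

**Proof.** Suppose not, and choose reals $a_{n+1}<\lambda_0<\lambda_1<b$. Put $I:=[\lambda_0,\lambda_1]$. All the sets $\{f>\lambda\}y$ with $\lambda\in I$ are nonempty. We reach a contradiction as soon as we find $P$ with $|P|\le n+1$ and $m(P)\ge\lambda_0$. We repeatedly use the fact that a monotone real function on $I$ has an interior point of continuity.

**Case 1. Thick Levels.** Assume (b), and let $\rho$ be the metric. Given $x_0\in X$ and $r>0$, cover $B(x_0,4r)$ by at most $n-1$ balls of radius $\theta r$. Let $P(x_0,r)$ be the set of their centers. It meets every ball of radius $\theta r$ centered in $B(x_0,4r)$. Hence, if $U$ is $\theta$-thick, $\operatorname{diam}U\ge r$, $z\in U$ and $\rho(z,x_0)\le3r$, then

$$P(x_0,r)\cap U\cap B(z,r)\ne\varnothing. \tag{3}$$

Put $r(\lambda):=\inf_y\operatorname{diam}\{f>\lambda\}y$. Two distinct points of an upper level remain in that level for nearby $y$. By compactness, the nonincreasing function $r(\cdot)$ is therefore positive on $I$.

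Suppose first that $r(\lambda_0)=\infty$. By compactness, some finite set meets every $\{f>\lambda_0\}y$. Take a ball $B(x_0,r)$ containing this finite set. Then (3) gives $m(P(x_0,r))\ge\lambda_0$.

Otherwise, use a continuity point to choose $\mu<\lambda$ in $I$ and $y^*\in Y$ such that $K:=\{f>\mu\}y^*$ has diameter less than $2r$, where $r:=r(\lambda)$. Fix $x_0\in K$. Let $P$ consist of $P(x_0,r)$ and, if $K\ne X$, one point outside $K$. Put $Z:=X$ and $F:=P\setminus K$. Let $\mathcal A$ be the class of sets meeting $B(x_0,3r)$, and $\mathcal B$ the class of sets meeting its complement.

If $U=\{f>\lambda\}y$ belongs to both classes, then by connectedness it contains a point $z$ with $\rho(z,x_0)=3r$. Since $B(z,r)$ misses $K$, (3) shows that $U$ meets $F$. If $F=\varnothing$, then $X=K$ belongs only to $\mathcal A$. So Lemma 3.2 applies. By (3), every level $\{f>\lambda\}y$ in $\mathcal A$ meets $P$, and hence $m(P)\ge\lambda$.

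**Preparation for the Convex Cases.** Assume (a) from now on. Each $\{f>\lambda_1\}y$ contains a $d$-simplex, and the same simplex serves for all nearby $y$. By compactness, finitely many simplices serve for all of $Y$. Let $Z\subset X$ be their convex hull, which is compact. There is $v_0>0$ such that all the convex sets

$$V_\lambda(y):=Z\cap\{f>\lambda\}y\qquad(\lambda\in I,\ y\in Y)$$

have volume at least $v_0$.

**Case 2. Dimension $d\ge3$.** The function $v(\lambda):=\inf_y\operatorname{vol}V_\lambda(y)$ is positive, finite and nonincreasing. Choose $\mu<\lambda$ in $I$ and $y^*$ such that $K:=V_\mu(y^*)$ has volume less than $2v$, where $v:=v(\lambda)$.

Translate so that $0\in K$. Let $\|\cdot\|$ be the norm whose closed unit ball is $\overline{K-K}$; this ball contains $K$. Put $W:=\{x:\|x\|\le3\}$. The Rogers–Shephard inequality $\operatorname{vol}(K-K)\le\binom{2d}{d}\operatorname{vol}K$ (Ref. 12) gives $\operatorname{vol}W<2\cdot12^dv$.

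By Lemma 3.3, there is $P\subset Z$ with $|P|\le N(d)$ that meets every convex subset of $W\cap Z$ of volume at least $4^{-d}v/2$. Put $F:=P\setminus K$, and define two classes:

- $\mathcal A$ consists of the sets containing a finite subset of $W$ whose convex hull has volume greater than $v/2$;
- $\mathcal B$ consists of the sets containing a point outside $W$.

Let $V\subset Z$ be convex with $\operatorname{vol}V\ge v$. If $V\notin\mathcal B$, approximation by inscribed polytopes gives $V\in\mathcal A$.

Suppose that $V$ belongs to both classes. Then $V\cap W$ contains a polytope $T$ of volume greater than $v/2$, and a point $z$ with $\|z\|=3$. The set

$$Q:=z+\tfrac14(T-z)$$

lies in $V\cap W$ and has volume greater than $4^{-d}v/2$, so it meets $P$. Its points have norm at least $3-\frac64>1$, so it misses $K$. Thus $V$ meets $F$.

This proves condition (i) of Lemma 3.2. Condition (ii) holds because $V_\lambda(y^*)\subset K\subset W$. Every convex subset of $Z$ in $\mathcal A$ meets $P$, so $m(P)\ge\lambda$.

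**Case 3. Dimension $d=1$.** The function $M(\lambda):=\sup_y\inf V_\lambda(y)$ is finite and nondecreasing. Choose $\mu<\lambda$ in $I$ and $y^*$ with

$$\inf V_\mu(y^*)>z:=M(\lambda)-v_0/2.$$

Apply Lemma 3.2 with $F:=\{z\}\cap Z$, where $\mathcal A$ and $\mathcal B$ consist of the sets having a point to the right and to the left of $z$, respectively.

An interval $V_\lambda(y)\in\mathcal A$ that misses $F$ has its left endpoint in $[z,M(\lambda)]$ and has length at least $v_0$. It therefore contains $c:=M(\lambda)+v_0/4$. Hence $m(F\cup\{c\})\ge\lambda$.

**Case 4. Dimension $d=2$.** We use several area-preserving affine coordinate systems $(s,t)$. They form a bounded family depending only on $Z$. So we can fix $R$ in advance such that $Z\subset[-R,R]^2$ in all of them. Choose $\tau,\delta_0>0$ with

$$8R\tau\le v_0,\qquad 4R\delta_0(R+\tau)/\tau<v_0.$$

Call a set *high* if it has a point with $t>\tau$, and *low* if it has a point with $t<-\tau$. Its *trace* is its intersection with the axis $t=0$. A convex set $V\subset Z$ of area at least $v_0$ has the following two properties.

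(G1) If $V$ is not low, it has a horizontal chord of length at least $v_0/(2R)$ at a height greater than $\tau$. In particular, it is high.

(G2) If $V$ is both high and low, its trace is longer than $2\delta_0$.

For (G1), the part of $V$ above height $\tau$ has area at least $v_0/2$. For (G2), suppose that the trace has length at most $2\delta_0$. Join any horizontal chord to a point of $V$ with $|t|>\tau$ on the other side of the axis. Similar triangles bound the length of the chord by $2\delta_0(R+\tau)/\tau$. The area of $V$ is then less than $v_0$, a contradiction.

*Claim. After decreasing $\lambda_1$, with $\lambda_1>\lambda_0$ still, there is a point $p_0$ in the closure of every $V_\lambda(y)$, $\lambda\in I$, $y\in Y$.*

In the original coordinates $(\xi_1,\xi_2)$, let $h:=\xi_2+\xi_1^2$. Put

$$M(\lambda):=\sup_y\inf_{V_\lambda(y)}h,$$

and fix an interior continuity point $\lambda$ of this nondecreasing function. Let $0<\delta\le\delta_0$, and choose $0<\eta\le1$ with

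$$\sqrt{2\eta}+4R\eta/\tau<\delta. \tag{4}$$

There are $\mu<\lambda$ in $I$ and $y^*$ such that $K:=V_\mu(y^*)$ satisfies $\inf_Kh>M(\lambda)-\eta$. Let $p=(p_1,p_2)$ minimize $h$ on $\overline K$. Introduce the coordinates

$$s:=\xi_1-p_1,\qquad t:=\xi_2-p_2+2p_1(\xi_1-p_1)+\eta.$$

The first-order condition at $p$ gives $K\subset\{t\ge\eta\}$. Since $h=h(p)+t+s^2-\eta$ and $M(\lambda)<h(p)+\eta$, every $V_\lambda(y)$ meets the convex set

$$Q:=\{t+s^2<2\eta\}.$$

Put $Q^+:=Q\cap\{t\ge0\}$ and $Q^-:=Q\setminus Q^+$. Let $G$ be the open segment with endpoints $(\pm\delta,0)$, and let $F$ consist of those endpoints that lie in $Z$. Define two classes:

- $\mathcal A$ consists of the high sets that meet $G\cup Q^+$;
- $\mathcal B$ consists of the low sets, together with the sets that meet $Q^-$ and contain a point $(s,0)$ with $|s|>\delta$.

Let $V\subset Z$ be convex, of area at least $v_0$, meeting $Q$ and missing $F$. We show that $V$ belongs to exactly one class.

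If $V$ is low, it belongs to $\mathcal B$. Otherwise it is high by (G1), and it belongs to $\mathcal A$ if it meets $Q^+$. If instead it meets $Q^-$, it crosses the axis, either in $G$ or outside $\overline G$. It then belongs to $\mathcal A$ or to $\mathcal B$, respectively.

Suppose that $V$ belongs to both classes. We first check that $V$ meets $G$. If not, $V$ contains a point $w\in Q^+$, and also a point $w'$ that lies in $Q^-$ or has $t<-\tau$. In the first case, $[w,w']$ crosses the axis inside $Q$, so at a point with $|s|<\sqrt{2\eta}$. In the second case, it crosses at a point with $|s|\le\sqrt{2\eta}+4R\eta/\tau$. By (4), either crossing lies in $G$.

Thus $V$ meets $G$, and since it misses $F$, its whole trace lies in $G$. By (G2), $V$ is not low. Both alternatives defining $\mathcal B$ are now excluded, a contradiction.

Since $K\subset\{t\ge\eta\}$, condition (ii) of Lemma 3.2 also holds. By that lemma, each $y$ either lies outside $L_\lambda(F)$ or has $V_\lambda(y)\in\mathcal A$. In both cases, $Z\cap\{f\ge\lambda\}y$ meets the parallelogram

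$$\{|s|\le\delta,\ 0\le t\le2\eta\}.$$

This parallelogram contains $p\in Z$, and its diameter in the original coordinates tends to zero with $\delta$. A cluster point $p_0$ of the points $p$ as $\delta\to0$ lies in the closure of every $Z\cap\{f\ge\lambda\}y$. Replacing $\lambda_1$ by a number in $(\lambda_0,\lambda)$ proves the claim.

Now draw three open rays from $p_0$ at mutual angles $2\pi/3$. There are two possibilities.

*First possibility: every $V_{\lambda_0}(y)$ has an interior point $z$ on one of the rays.* A small triangle around $z$ shows that $z$ remains interior for nearby $y$. Since $p_0$ lies in all the closures, the segment $(p_0,z]$ lies in all these nearby sets. By compactness, for small $r>0$ every $V_{\lambda_0}(y)$ contains one of the three points of the rays at distance $r$ from $p_0$. Hence $a_3\ge\lambda_0$, a contradiction.

*Second possibility: the interior of some $V_{\lambda_0}(y_0)$ misses the rays.* This set then lies in one of the three closed sectors. Fix $0<\varepsilon<\min\{1,\tau,\delta_0/4\}$. Choose orthonormal coordinates in which $p_0=(0,-\varepsilon)$ and the sector is $\{t+\varepsilon\ge|s|/\sqrt3\}$.

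For $\lambda\in I$, let $\ell(\lambda)$ be the infimum of the lengths of the traces of those $V_\lambda(y)$ that are not low. The function $\ell$ is nonincreasing, and

$$\frac{\varepsilon}{R+\varepsilon}\cdot\frac{v_0}{2R}\le\ell(\lambda)\le4\varepsilon.$$

The upper bound comes from $y_0$. The lower bound comes from joining $p_0$ to the chord given by (G1).

Choose $\mu<\lambda$ in $I$ and $y^*$ such that $K:=V_\mu(y^*)$ is not low and has a trace shorter than $2\ell(\lambda)$. Enclose this trace in an open interval $G$ of the axis, of length less than $2\ell(\lambda)<2\delta_0$. Let $c$ be the midpoint of $G$, and let $F$ consist of its endpoints lying in $Z$. This time:

- $\mathcal A$ consists of the high sets that meet $G$;
- $\mathcal B$ consists of the sets that are low or meet the axis outside $\overline G$.

Let $V$ be $Z$ or one of the sets $V_\lambda(y)$, and suppose that it misses $F$. If it is not low, it is high and has a nonempty trace. So it belongs to at least one class. If $V\in\mathcal A$, its trace lies in $G$, and by (G2) it is not low. So $V\notin\mathcal B$.

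Also $V_\lambda(y^*)\subset K$ does not belong to $\mathcal B$, and $K$ misses $F$. Hence Lemma 3.2 applies. A set $V_\lambda(y)\in\mathcal A$ missing $F$ has a trace of length at least $\ell(\lambda)$ inside $G$. This is more than half the length of $G$, so the trace contains $c$. Thus $m(F\cup\{c\})\ge\lambda$, the final contradiction. □

**Proof of the Main Theorem 2.2.** In cases (a) and (b), Theorem 3.1 gives $a_1=a_{n+1}$. Lemma 3.1(i) and Theorem 4.1 give $a_{n+1}=b$.

In case (c), Theorem 3.1 gives $a_k=a_1$ for all $k$. For each real $\lambda<b$, finitely many of the open sets $\{y:f(x,y)>\lambda\}$ cover $Y$, so $a_k\ge\lambda$ for some $k$. Hence $a_1=b$. □

## 5. Comments on the Hypotheses of the Main Theorem 2.2

Three of the examples share a construction. Let $Y$ be a finite connected graph, viewed as a compact one-dimensional complex. Assign a closed set $U_v\subset X$ to each vertex $v$, and a closed set $U_e\supset U_v\cup U_w$ to each edge $e=vw$. For $y$ in the open edge $e$, put $U_y:=U_e$. Define $f(x,y):=1$ if $x\in U_y$, and $f(x,y):=0$ otherwise.

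This function is lower semicontinuous on $Y$ and upper semicontinuous on $X$. By Lemma 3.1, lower connectedness and lower interconnectedness of a given order coincide for it. For $0<\lambda\le1$, the set $L_\lambda(F)$ is obtained by deleting the vertices and edges whose sets meet $F$. At the other levels it is $\varnothing$ or $Y$.

We also use the fact that the complete graph on $q$ vertices stays nonempty and connected after at most $q-2$ deletions of vertices or edges.

**Example 5.1. The Improvement Is Strict.** Let $X$ be a closed disc. Let $T$ be a closed inscribed triangle, and let $S_1,S_2,S_3$ be the closed circular segments that it cuts off. Let $Y$ consist of two vertices $v,w$ joined by three edges $e_1,e_2,e_3$. Put

$$U_v:=\varnothing,\qquad U_w:=T,\qquad U_{e_j}:=T\cup S_j.$$

The nonempty sets here are convex with nonempty interior. If $F$ meets $T$, then $L_\lambda(F)=\{v\}$ for $0<\lambda\le1$. Otherwise each point of $F$ deletes one edge. So $f$ is lower interconnected of order two, and Theorem 2.2(a) applies.

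However, three suitable points give the disconnected set $L_\lambda(F)=\{v,w\}$ for every $\lambda\in(0,1]$. Since $a_1=0$, Theorems 1.1 and 2.1 do not apply, even if their hypotheses are restricted to levels just above $a_1$.

**Example 5.2. In Case (a), No Order Below $d$ Suffices.** For $d\ge2$, let $X$ be the closed unit ball of $\mathbb R^d$, let $Y$ be its boundary sphere, and put

$$f(x,y):=\max\{\langle x,y\rangle,0\}.$$

The upper levels satisfy (a), while $a_1=0$ and $b=1$.

Let $1\le|F|\le d-1$. For $\lambda\le0$, the set $L_\lambda(F)$ is empty, so let $\lambda>0$. Choose a unit vector $e$ orthogonal to $F$. There is a unit vector $w\in e^\perp$ with $\langle x,w\rangle\le0$ for all $x\in F$, because $F$ either is a basis of $e^\perp$ or fails to span it.

Moving a point $y\in L_\lambda(F)$ along its meridian to the nearer of $\pm e$ multiplies each $\langle x,y\rangle$ by a factor in $[0,1]$. So the point stays in $L_\lambda(F)$. The meridian through $w$ joins $e$ to $-e$ within $L_\lambda(F)$. Hence $f$ is lower connected of order $d-1$, and by continuity it is lower interconnected of that order.

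In particular, $N(2)=2$ is optimal. For $d\ge3$, we have not determined the optimal order between $d$ and the exponential bound $N(d)$.

**Example 5.3. The Shape Conditions Cannot Be Omitted.** Fix $n$, and put $q:=2n+2$. Inside a disc $X$, choose $q$ points in strictly convex position such that no three of the joining segments have a common interior point. Let $Y$ be the abstract complete graph on these points, and put

$$U_v:=\{v\},\qquad U_{vw}:=[v,w].$$

A point of $X$ deletes either one vertex, with its edges, or at most two edges. So $f$ is lower interconnected of order $n$. It is quasiconcave on $X$, but $a_1=0$ and $b=1$. Thus the condition of nonempty interior cannot be removed from (a), whatever finite order is used.

Now replace each $U_v$ by a small closed disc centered at $v$, and put $U_{vw}:=U_v\cup[v,w]\cup U_w$. Any intersection of two or more distinct sets is a disc, a point, or empty. The count of deletions is unchanged. Conditions (i)–(iii) of Theorem 2.2 hold, and every nonempty upper level has interior points, but $f$ is still not a minimax function. So convexity cannot be removed from (a), and thickness cannot be weakened to nonempty interior in (b).

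**Example 5.4. In Case (b), a Power of $\kappa$ Is Needed.** For an absolute constant $c>0$ and all large $d$, there are $q\ge e^{cd}$ unit vectors in $\mathbb R^d$ with pairwise scalar products in $[-\frac1{10},\frac1{10}]$. This standard fact follows from Hoeffding's inequality for random sign vectors.

Let $Y$ be the complete graph on these vectors. Let $X$ be the closed ball of radius $2$, which is $5^d$-doubling. Let $U_v$ be the closed ball of radius $\frac15$ about $v$. Let $U_{vw}$ be the union of $U_v$, $U_w$ and the closed $\frac1{100}$-neighborhood of $[v,w]$.

Every point of a segment $[v,w]$ has squared norm at least $0.45$. Points on segments without a common endpoint have scalar product at most $0.1$, so they are more than $0.8$ apart. Segments with a common endpoint $v$ form an angle with cosine at most $1.3/1.8$, so their $\frac1{100}$-neighborhoods meet only inside $U_v$.

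Hence any intersection of two or more distinct sets is empty or is some $U_v$, and a point of $X$ deletes at most one vertex or one edge. The space $X$ and all the sets $U_y$ are unions of closed balls of radius $\frac1{100}$ and have diameter at most $4$. They are therefore $\frac1{400}$-thick.

Thus $f$ satisfies (i)–(iii) with $n=q-2$, while $a_1=0$ and $b=1$. For $\theta=\frac1{400}$, the optimal order on Euclidean balls therefore lies between two exponentials in $d$.

## 6. Improvements of the König Minimax Theorem in Finite Dimension

When $f$ is continuous in the convex variable, the hypotheses take a simple form.

**Theorem 6.1.** Let $X$ be a convex set of finite dimension $d\ge1$, with its Euclidean topology, and let $Y$ be compact. Then $f$ is a minimax function provided that:

(i) $f$ is continuous and quasiconcave on $X$, and lower semicontinuous on $Y$;

(ii) for each real $\lambda$, every intersection of between one and $N(d)$ of the sets $\{f<\lambda\}x$ is connected.

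**Proof.** Work in the affine hull of $X$. The nonempty strict upper levels are convex and relatively open in $X$, so they have interior points. Apply Lemma 3.1(ii) and Theorem 2.2(a). □

For $d=1$, this is a result of the type proved in Ref. 6. For $d=2$, it is enough that the strict lower levels and their pairwise intersections be connected. Example 5.2 shows that the pairwise intersections cannot be left out.

Applying Theorem 6.1 to $-f$, with the variables exchanged, bounds the other family of hypotheses in Theorem 1.1. There, even infinite intersections were required to be connected.

**Corollary 6.1.** Let $X$ be compact, and let $Y$ be a convex set of finite dimension $d\ge1$, with its Euclidean topology. Let $f$ be upper semicontinuous on $X$, and continuous and quasiconvex on $Y$. Suppose that, for each real $\lambda$, every intersection of between one and $N(d)$ of the sets $\{f>\lambda\}y$ is connected. Then $f$ is a minimax function.
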